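# High-Probability Oracle Inequalities for Learning on Graphs with Laplacian Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ando and Zhang bounded the expected error of multi-class transductive learning with a kernel or graph Laplacian regularizer. We show that their bound holds with probability $1-\delta$, up to a factor $1+\epsilon$ and an additive term of order $\ln(2/\delta)/\min(n,m-n)$, when $n$ of $m$ nodes are labeled. The loss must satisfy one further growth condition, which holds for the least squares, squared hinge, logistic and exponential losses. The constant in the additive term depends on $\epsilon$, on the loss, on the largest loss of the comparison vector and, except for least squares, on the number of classes. It does not depend on the kernel or the regularization parameter. Graph-cut bounds with the same features follow. The growth condition cannot simply be dropped: for the SVM loss of Ando and Zhang the statement fails for some kernels, although we prove the cut bound for this loss with the unnormalized Laplacian.

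## 1 Introduction

Graph-based methods classify the nodes of a similarity graph by fitting a few labels under a quadratic penalty built from the Laplacian. An oracle inequality for this approach was proved in [1, 5]. It bounds the error in terms of a graph cut, and for $q$ well-separated components it gives the rate $q/n$ under a suitable normalization. The argument was recently applied to data-augmentation graphs in [8]. These results concern the average over all choices of the labeled set. For the one set that is actually drawn, Markov's inequality costs a factor $1/\delta$.

The available high-probability tools do not recover the bound. Stability gives excess risk of order $\ln(1/\delta)/(\lambda n)$ for independent samples and Lipschitz losses [7], improving on [6] by a factor $\ln n$. However, the rate $q/n$ arises when $\lambda n$ is constant, and there this estimate does not tend to zero. The uniform bounds for smooth losses in [9] contain powers of $\ln n$. Transductive local complexity bounds [10, 12] depend on the kernel spectrum and are of order $n^{-1/2}$ without spectral decay. The closest result is that of Hanneke and Kontorovich [3]. For the hard-margin SVM on independent separable binary data, they obtain a margin bound with no logarithmic factor and with leading constant 648. It does not cover regularized loss minimization or nonseparable data.

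The purpose of this paper is to prove the bound of [1] itself with high probability, with leading factor $1+\epsilon$ and an additive confidence term. We first do so for every kernel and every regularization parameter, under a growth condition on the loss. The main step is a counting inequality that is valid for arbitrary convex losses. We then derive bounds in terms of cuts and pure components. Finally, we show that some condition beyond those of [1] is necessary for general kernels, and that none is needed for the cut bound with the unnormalized Laplacian, at the cost of a constant factor.

## 2 Transductive Learning Model

We use the model of [1]. Each node $j\in\{1,\dots,m\}$ has a fixed label $y_j\in\{1,\dots,K\}$, where $K\ge2$. The labels are revealed on a uniformly random set $Z_n$ of $n$ nodes, $1\le n<m$. Let $\mathbf K$ be a positive definite $m\times m$ matrix. For $f\in\mathbb R^{mK}$ put
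$$f^T\mathbf Q_{\mathbf K}f=\sum_{k=1}^K f_{\cdot,k}^T\mathbf K^{-1}f_{\cdot,k},\qquad \phi(f_{j,\cdot},y_j)=\sum_{k=1}^K\phi_0(f_{j,k},\delta_{k,y_j}).$$
Given $\lambda>0$, the learner computes
$$\hat f=\arg\min_f\Big[\frac1n\sum_{j\in Z_n}\phi(f_{j,\cdot},y_j)+\lambda f^T\mathbf Q_{\mathbf K}f\Big]\tag{1}$$
and predicts a class maximizing $\hat f_{j,k}$, with a fixed rule for ties. We write $\mathrm{Err}(Z_n)$ for the fraction of the $m-n$ unlabeled nodes that are misclassified.

The conditions of [1] involve positive constants $a,b,c$:

- (i) $\phi_0(x,y)$ is non-negative and convex in $x$.
- (ii) $\phi_0(\cdot,y)$ is $b$-Lipschitz where it is at most $a$.
- (iii) $c=x_1-x_0$, where $x_1=\inf\{x:\phi_0(x,1)\le a\}$ and $x_0=\sup\{x:\phi_0(x,0)\le a\}$.

Let $\mathbf{tr}_p(\mathbf K)=(\frac1m\sum_j\mathbf K_{j,j}^p)^{1/p}$. Theorem 1 of [1] states that $\mathbf E\,\mathrm{Err}(Z_n)\le\inf_f\mathcal B_p(f)$ for all $p>0$, where
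$$\mathcal B_p(f)=\frac1a\Big[\frac1m\sum_{j=1}^m\phi(f_{j,\cdot},y_j)+\lambda f^T\mathbf Q_{\mathbf K}f\Big]+\Big(\frac{b\,\mathbf{tr}_p(\mathbf K)}{c\lambda n}\Big)^p .$$

We assume throughout that $\inf_x\phi_0(x,y)<a$ for $y=0,1$, since otherwise $\mathcal B_p\ge1$. Let $b_0$ be the left derivative of $\phi_0(\cdot,0)$ at $x_0$, and let $-b_1$ be the right derivative of $\phi_0(\cdot,1)$ at $x_1$. Then $b_0,b_1\in(0,b]$. For a subgradient $\nabla\phi_0(x,y)$ with respect to $x$, define the *relative slope*
$$g(x,y)=\max\{0,(1-2y)\nabla\phi_0(x,y)\}/b_y .$$
Our growth condition is the following.

- (iv) For some $r\ge1$, we have $a\,g(x,y)^r\le\phi_0(x,y)$ for all $x$, both values of $y$, and all subgradients.

By *least squares* we mean $\phi_0(x,y)=(x-y)^2$ with the constants $a=1/16$, $b=c=1/2$ used in [1]. It satisfies (iv) with $r=2$.

For $\epsilon,\delta\in(0,1)$ write
$$N=\min(n,m-n),\qquad R_r(\epsilon,\delta)=\frac{C(r)}{\epsilon^{r+1}N}\ln\frac2{\epsilon\delta}.$$
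The constant $C(r)$ depends only on $r$ and may change from one statement to the next.

**Theorem 1** *Assume (i)–(iv). Let $K_*=1$ for least squares and $K_*=K$ otherwise. For every $\mathbf K$, all $\lambda,p>0$ and all $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Err}(Z_n)\le(1+\epsilon)\Big[\frac1{an}\sum_{j\in Z_n}\phi(\hat f_{j,\cdot},y_j)+\Big(\frac{b\,\mathbf{tr}_p(\mathbf K)}{c\lambda n}\Big)^p\Big]+K_*R_r(\epsilon,\delta).\tag{2}$$
*Moreover, for each fixed $f\in\mathbb R^{mK}$, with probability at least $1-\delta$,*
$$\mathrm{Err}(Z_n)\le(1+\epsilon)\,\mathcal B_p(f)+\Big(K_*+\frac1a\max_j\phi(f_{j,\cdot},y_j)\Big)R_r(\epsilon,\delta).\tag{3}$$
*In both bounds the trace term may be omitted if $b\max_j\mathbf K_{j,j}\le c\lambda n$.*

The proof in [1] counts the nodes that are misclassified when left out singly. We count the sets of nodes that are all misclassified when left out together. This reduction, and the variance identity (8) below, are used in [3] for the hard-margin SVM. There the count is bounded by an entropy induction. We instead attach a variable to each node and examine a maximizer of the weighted count.

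### 2.1 A counting inequality

A *scalar problem* consists of nonzero vectors $\psi_1,\dots,\psi_m$ in a Euclidean space, convex functions $h_j:\mathbb R\to\mathbb R$, and reference pairs $(\sigma_j,\rho_j)$ with $\rho_j>0$ and $-\rho_j\in\partial h_j(\sigma_j)$. For a set $Z$ of nodes, of any size, let
$$\theta^Z=\arg\min_\theta\Big[\tfrac12\|\theta\|^2+\sum_{j\in Z}h_j(\langle\psi_j,\theta\rangle)\Big].$$
By optimality, $\theta^Z=\sum_j\beta_j^Z\psi_j$, where $-\beta_j^Z\in\partial h_j(\langle\psi_j,\theta^Z\rangle)$ for $j\in Z$ and $\beta_j^Z=0$ otherwise. Fix such coefficients for every $Z$, and put
$$X_j^Z=1+\frac{\langle\psi_j,\theta^Z\rangle-\sigma_j}{\rho_j\|\psi_j\|^2},\qquad A_j^Z=\frac{\beta^Z_j}{\rho_j},\qquad g_j^Z=\max(A_j^Z,0).$$
The set of *missed* nodes is $M(Z)=\{j\notin Z:X_j^Z\le0\}$.

Subdifferentials are monotone. Hence, for fixed $j$, any two pairs among $(1,1)$ and the $(X_j^Z,A_j^Z)$ with $Z\ni j$ satisfy
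$$(X-X')(A-A')\le0.\tag{4}$$
This remains true when a nondecreasing function is applied to $A$ and $A'$.

Fix $r\ge1$. Let $\kappa(x)=x^r$ for $0\le x\le1$, and $\kappa(x)=1+r(x-1)$ for $x>1$. This function is convex, increasing, continuously differentiable and $r$-Lipschitz. It satisfies $\kappa(x)\le x^r$ and $x\kappa'(x)\le r\kappa(x)$ for $x\ge0$, and $\kappa(x)\ge x$ for $x\ge1$. Define
$$z_0=\frac1{3(r+1)^2},\qquad \tau(z)=1-(z/z_0)^{1/(r+1)},\qquad \Psi(z,g)=\int_0^z\kappa\big(g/\tau(\zeta)\big)\,d\zeta .$$
Since $\tau$ vanishes linearly at $z_0$, we have $\Psi(z_0,g)=\infty$ for $g>0$. For each $g\ge0$, the function $e^{-\Psi(\cdot,g)}$ is continuous on $[0,z_0]$.

**Lemma 1** *For every scalar problem, every set $T$ of nodes and every $z\in(0,z_0)$,*
$$\sum_{B\subseteq T:\ B\subseteq M(T\setminus B)}z^{|B|}\prod_{j\in T\setminus B}e^{-\Psi(z,\,g_j^{T\setminus B})}\le1 .$$

The form of this statement is suggested by Tuza's inequality for weakly cross-intersecting set pairs [11], which we do not use.

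*Proof.* Let $\mathcal F$ be any family of sets $B$ occurring in the sum. Let $I=I(\mathcal F)$ be the set of nodes that lie in some but not all members of $\mathcal F$. For $\mathbf z\in[0,z_0]^I$ define
$$W_{\mathcal F}(\mathbf z)=\sum_{B\in\mathcal F}\ \prod_{j\in I\cap B}z_j\prod_{j\in I\setminus B}e^{-\Psi(z_j,\,g_j^{T\setminus B})}.$$
All factors lie in $[0,1]$, so it suffices to prove $W_{\mathcal F}\le1$. We use induction on $|\mathcal F|$. The case $|\mathcal F|\le1$ is immediate. Let $|\mathcal F|\ge2$, let $\mathbf z$ maximize $W_{\mathcal F}$, and suppose that the maximum $W$ exceeds 1.

*Step 1: conditions at the maximum.* A proper subfamily $\mathcal F'$ has $I(\mathcal F')\subseteq I$, so by induction its terms sum to at most 1. Every term of $W$ is therefore positive. In particular $z_j>0$ for all $j\in I$, and $z_j=z_0$ is possible only if $g_j^{T\setminus B}=0$ for all $B\in\mathcal F$.

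Draw $B\in\mathcal F$ with probability proportional to its term, and drop the superscript $T\setminus B$. For $j\in I$ let $\pi_j=\Pr(j\in B)\in(0,1)$. The induction hypothesis for $\{B\in\mathcal F:j\in B\}$ gives $W\pi_j\le z_j$. Thus $\pi_j\le z_j$.

Let $J=\{j\in I:z_j<z_0\}$, and let a dot denote differentiation with respect to $\ln z$. With $\tau=\tau(z)$ and $\nu=1-\tau$, we have $\dot\tau=-\nu/(r+1)$. Using $x\kappa'(x)\le r\kappa(x)$, we get
$$\dot\Psi=z\kappa(g/\tau),\qquad \dot\Psi\le\ddot\Psi\le\Big(1+\frac{r\nu}{(r+1)\tau}\Big)\dot\Psi=\frac{1-\nu/(r+1)}{\tau}\,\dot\Psi .\tag{5}$$
For $j\in J$ put
$$\xi_j=\mathbf 1_{j\in B}-\mathbf 1_{j\notin B}\dot\Psi(z_j,g_j),\qquad v_j=\mathbf E\big[\mathbf 1_{j\notin B}\ddot\Psi(z_j,g_j)\big].$$
In the variables $(\ln z_j)_{j\in J}$, the gradient of $\ln W_{\mathcal F}$ is $\mathbf E\xi$ and its Hessian is $\mathrm{Cov}(\xi)-\mathrm{diag}(v)$. Consequently
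$$\mathbf E\xi=0,\qquad \mathrm{Cov}(\xi)\preceq\mathrm{diag}(v).\tag{6}$$

When a node $j\in I$ is fixed we omit its index, and write $\mathbf E_0$ and $\mathrm{Cov}_0$ for moments conditional on $j\notin B$. Let $\bar g=\mathbf E_0g$ and, for $j\in J$, let $\bar\kappa=\mathbf E_0\kappa(g/\tau)$. The first part of (6) reads $\pi=(1-\pi)z\bar\kappa$. Since $0<\pi\le z$, this gives $0<\bar\kappa\le1/(1-z)$. Jensen's inequality and (5) now show that, for $j\in J$,
$$\frac{\pi}{\bar\kappa}\le z,\qquad \bar g\le\frac{\tau}{1-z},\qquad 1-\bar g\ge\nu-z>0,\qquad 0<v\le\frac{\pi\,(1-\nu/(r+1))}{\tau}.\tag{7}$$
The third relation follows from the second and from $z=z_0\nu^{r+1}\le z_0\nu^2$.

*Step 2: the variance of the solution.* Put $\mathcal V=\mathbf E\|\theta-\mathbf E\theta\|^2$. From $\theta=\sum_j\beta_j\psi_j$ we obtain
$$\mathcal V=\sum_{j\in T}\mathrm{Cov}(\beta_j,\langle\psi_j,\theta\rangle)=\sum_{j\in T}\rho_j^2\|\psi_j\|^2\,\mathrm{Cov}(A_j,X_j).\tag{8}$$

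For a real random variable $U$, let $t_j=\mathrm{Cov}(\xi_j,U)/v_j$. By Cauchy–Schwarz and (6),
$$\sum_{j\in J}t_j^2v_j=\mathrm{Cov}\Big(\sum_{j\in J}t_j\xi_j,U\Big)\le\Big(\sum_{j\in J}t_j^2v_j\Big)^{1/2}(\mathrm{Var}\,U)^{1/2}.$$
Hence $\sum_{j\in J}\mathrm{Cov}(\xi_j,U)^2/v_j\le\mathrm{Var}\,U$. Sum this over the coordinates $U$ of $\theta$, and project each vector $\mathrm{Cov}(\xi_j,\theta)$ onto $\psi_j$. This yields
$$\mathcal V\ge\sum_{j\in J}\rho_j^2\|\psi_j\|^2\,\mathrm{Cov}(\xi_j,X_j)^2/v_j .\tag{9}$$

*Step 3: comparison at one node.* We claim that
$$\mathrm{Cov}(A_j,X_j)>0\quad\Longrightarrow\quad j\in J\ \text{ and }\ \mathrm{Cov}(A_j,X_j)<\mathrm{Cov}(\xi_j,X_j)^2/v_j .\tag{10}$$
If $j$ belongs to every $B$, then $A_j=0$. If it belongs to none, then $\mathrm{Cov}(A_j,X_j)\le0$ by (4). We may therefore assume $j\in I$.

Put $Y=X-\mathbf E[X\mid j\in B]$, $\bar Y=\mathbf E_0Y$ and $D=1-\mathbf E[X\mid j\in B]$. Nodes of $B$ are missed, so $D\ge1$. For any $U$ that vanishes when $j\in B$,
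$$\frac{\mathrm{Cov}(U,X)}{1-\pi}=\pi\,(\mathbf E_0U)\,\bar Y+\mathrm{Cov}_0(U,Y)=\pi\,\mathbf E_0[UY]+(1-\pi)\,\mathrm{Cov}_0(U,Y).$$
Take $U=\min(A,0)$. By (4), $U<0$ implies $Y\ge D$, and $\mathrm{Cov}_0(U,Y)\le0$. Thus $\mathrm{Cov}(U,X)\le0$. Taking next $U=g=A-\min(A,0)$, we find
$$0<\mathrm{Cov}(A,X)\le(1-\pi)(\pi\bar g\bar Y-\Gamma),\qquad\text{where }\Gamma=-\mathrm{Cov}_0(g,Y)\ge0 .\tag{11}$$
It follows that $\bar g>0$, so $j\in J$. It also follows that $\bar Y>0$ and $\Gamma<\pi\bar g\bar Y$.

By (4), $(g-1)(Y-D)\le0$ whenever $j\notin B$. Taking $\mathbf E_0$ gives $(1-\bar g)(D-\bar Y)\le\Gamma\le z\bar Y$. With (7) this implies $1\le D\le\bar Y\nu/(\nu-z)$, and hence
$$\bar Y\ge1-z/\nu.\tag{12}$$

Next write a conditional covariance as $\frac12\mathbf E_0(U-U')(Y-Y')$, with an independent copy $(U',Y')$. The Lipschitz property of $\kappa$ and (4) give $|\mathrm{Cov}_0(\kappa(g/\tau),Y)|\le r\Gamma/\tau$. Since $\mathbf E\xi=0$ and $\mathbf E[Y\mid j\in B]=0$,
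$$-\mathrm{Cov}(\xi,X)=\frac\pi{\bar\kappa}\,\mathbf E_0[\kappa(g/\tau)Y]\ge\pi\Big(\bar Y-\frac{r\Gamma}{\tau\bar\kappa}\Big)\ge\pi\bar Y\Big(1-\frac{rz}{1-z}\Big)>0 .$$
The second inequality uses $\Gamma<\pi\bar g\bar Y$ and the first two relations in (7). Combining this with (7) and (12), we obtain
$$\frac{\mathrm{Cov}(\xi,X)^2}{v}\ge\pi\bar g\bar Y\cdot\frac{(1-z/\nu)(1-z)\big(1-\frac{rz}{1-z}\big)^2}{1-\nu/(r+1)} .$$
Because $z\le z_0\nu^2$, the numerator is at least
$$(1-z/\nu)\big(1-2(r+1)z\big)\ge1-(2r+3)z_0\nu>1-\frac{\nu}{r+1}.$$
The fraction therefore exceeds 1, whereas $\mathrm{Cov}(A,X)\le\pi\bar g\bar Y$ by (11). This proves (10).

*Step 4: contradiction.* If $\mathcal V>0$, some term of (8) is positive, and (8)–(10) give $\mathcal V<\mathcal V$. So $\theta$ is the same for all $B\in\mathcal F$. Since $|\mathcal F|\ge2$, there is a node $j\in I$, and it has $X_j\le0$ for all $B$. By (4), $g_j\ge1$ whenever $j\notin B$. Then $j\in J$ and $\bar g\ge1$, contrary to (7). $\square$

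### 2.2 Proof of Theorem 1

We first turn the count into an exponential moment.

**Lemma 2** *Let $r\ge1$, $\epsilon\in(0,1)$, $\eta=\epsilon/(2r+4)$ and $\gamma=(1-\eta)^2z_0\eta^{r+1}$. For every scalar problem, the random variable*
$$\Delta=\frac{|M(Z_n)|}{m-n}-\frac{1+\epsilon}{n}\sum_{j\in Z_n}\big(g_j^{Z_n}\big)^r$$
*satisfies $\mathbf E\,e^{\gamma N\Delta}\le1/\eta$.*

*Proof.* Take $z=z_0\eta^{r+1}N/n$. Then $\tau(z)\ge1-\eta$, so $\Psi(z,g)\le z(1-\eta)^{-r}g^r$. Let
$$w(Z)=\exp\Big(-z(1-\eta)^{-r}\sum_{j\in Z}(g_j^Z)^r\Big).$$
For $0\le t\le m-n$, sum Lemma 1 over all $T$ of size $n+t$, keeping only the sets $B$ of size $t$. This gives
$$\sum_{|Z|=n}w(Z)\binom{|M(Z)|}{t}z^t\le\binom m{n+t}\le\binom mn\Big(\frac{m-n}n\Big)^t .$$
With $x=zn/(m-n)\le\eta$, this says that $\mathbf E\big[w(Z_n)\binom{|M(Z_n)|}tx^t\big]\le1$. Multiplying by $(1-\eta)^t$ and summing over $t$, we get
$$\mathbf E\Big[w(Z_n)\big(1+(1-\eta)x\big)^{|M(Z_n)|}\Big]\le1/\eta .$$
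The lemma follows from $\ln(1+(1-\eta)x)\ge(1-\eta)^2x$, from $(1-\eta)^2zn=\gamma N$, and from $(1-\eta)^{r+2}\ge1-\epsilon/2\ge1/(1+\epsilon)$. $\square$

By convexity of the exponential, the same moment bound holds for the average $\bar\Delta$ of $\Delta$ over finitely many scalar problems. Markov's inequality then gives
$$\Pr\big(\bar\Delta>R_r(\epsilon,\delta)\big)\le\delta/2.\tag{13}$$

We also use the Chernoff bound, which is valid without replacement by [4, Theorem 4]. For a population in $[0,H]$ with mean $\mu$, the mean $\hat\mu$ of a uniform sample of size $l$ satisfies
$$\Pr\Big(\hat\mu>(1+\epsilon)\mu+\frac{H\ln(1/\delta)}{\epsilon l}\Big)\le\delta.\tag{14}$$

Call node $j$ *heavy* if $b\mathbf K_{j,j}>c\lambda n$, and *light* otherwise. The fraction $\chi$ of heavy nodes is at most $(b\,\mathbf{tr}_p(\mathbf K)/(c\lambda n))^p$ for every $p>0$. The next lemma does not require (iv).

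**Lemma 3** *Assume (i)–(iii) and let $r\ge1$. Let $g_{j,k}=g(\hat f_{j,k},\delta_{k,y_j})$, computed from subgradients that satisfy the optimality condition of (1). With probability at least $1-\delta$,*
$$\mathrm{Err}(Z_n)\le(1+\epsilon)\Big[\frac1n\sum_{j\in Z_n}\sum_{k=1}^Kg_{j,k}^r+\chi\Big]+KR_r(\epsilon,\delta).$$

*Proof.* Write $\mathbf K$ as the Gram matrix of vectors $u_1,\dots,u_m\in\mathbb R^m$. If $f_{j,k}=\langle u_j,\theta\rangle$ for all $j$, then $f_{\cdot,k}^T\mathbf K^{-1}f_{\cdot,k}=\|\theta\|^2$. Thus (1) separates into $K$ scalar problems. In the $k$-th problem, a node with $y=\delta_{k,y_j}$ has
$$\psi_j=(2y-1)u_j,\qquad h_j(x)=\frac{\phi_0((2y-1)x,y)}{2\lambda n},\qquad \sigma_j=(2y-1)x_y,\qquad \rho_j=\frac{b_y}{2\lambda n}.$$
For $j\in Z_n$ we then have $g_j^{Z_n}=g_{j,k}$.

Suppose that a light unlabeled node $j$ is misclassified. Then either $\hat f_{j,y_j}\le(x_0+x_1)/2$, or $\hat f_{j,k}\ge(x_0+x_1)/2$ for some $k\ne y_j$. In the corresponding scalar problem,
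$$\langle\psi_j,\theta^{Z_n}\rangle-\sigma_j\le-c/2\le-\rho_j\|\psi_j\|^2,$$
so $j$ is missed. The number of light errors is therefore at most the sum of $|M(Z_n)|$ over the $K$ problems. Apply (13) to these problems, and apply (14) with $\delta/2$ to the fraction of heavy nodes in the unlabeled set. $\square$

Under (iv) we have $\sum_kg_{j,k}^r\le\phi(\hat f_{j,\cdot},y_j)/a$. Lemma 3 thus gives (2) with $K_*=K$.

For least squares we remove the factor $K$ by using random signs. Define $d_j\in\mathbb R^K$ by $d_{j,k}=\delta_{k,y_j}-\hat f_{j,k}$. For each $\omega\in\{-1,1\}^K$ consider the scalar problem
$$\psi_j=u_j,\qquad h_j(x)=\frac{(x-\omega_{y_j})^2}{2\lambda n},\qquad\sigma_j=\omega_{y_j}-\frac12,\qquad\rho_j=\frac1{2\lambda n}.$$
The solution is linear in the targets, so $\omega_{y_j}-\langle u_j,\theta^{Z_n}\rangle=\langle\omega,d_j\rangle$ for all $j$. A labeled node has $g_j^{Z_n}=2\max(\langle\omega,d_j\rangle,0)$. The average of its square over $\omega$ is $2\|d_j\|^2=2\phi(\hat f_{j,\cdot},y_j)$.

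A light unlabeled node is missed whenever $\langle\omega,d_j\rangle\ge1$. If it is misclassified, then $d_{j,y_j}-d_{j,k}\ge1$ for some $k\ne y_j$. For at least one eighth of all $\omega$, we have $\omega_{y_j}=1$, $\omega_k=-1$, and a non-negative contribution to $\langle\omega,d_j\rangle$ from the other coordinates. Hence the number of light errors is at most 8 times the average of $|M(Z_n)|$ over $\omega$. Apply (13) with $r=2$ to these $2^K$ problems, and treat the heavy nodes as before. Since $8\cdot2=1/a$, this proves (2) with $K_*=1$.

Finally, by (1), the average training loss of $\hat f$ is at most $\frac1n\sum_{j\in Z_n}\phi(f_{j,\cdot},y_j)+\lambda f^T\mathbf Q_{\mathbf K}f$. Bound the average in this expression by (14), and use both (2) and (14) with parameters $\epsilon/3$ and $\delta/2$. This gives (3). The last assertion of the theorem is the case $\chi=0$. $\square$

Condition (iv) holds with $r=2$ for the squared hinge loss, with $r=1$ for the exponential loss, and with $r=t/(t-1)$ for $|x-y|^t$, $t>1$. For the logistic loss with absolute slope $t$, we have $\phi_0=\sum_{i\ge1}t^i/i$. Thus $\ln\phi_0$ is a convex function of $\ln t$ with derivative at least 1, and its tangent at $t=b_y$ gives (iv).

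More generally, a non-negative loss with an $H$-Lipschitz derivative satisfies $(\nabla\phi_0)^2\le2H\phi_0$. For any such loss obeying (i)–(iii), Lemma 3 gives Theorem 1 with $r=2$ and with $1/a$ replaced by $2H/\min(b_0,b_1)^2$.

## 3 Laplacian regularization

Let $G$ be an undirected graph on the $m$ nodes, with weights $w_{j,j'}\ge0$ and Laplacian $\mathcal L$. We recall the quantities introduced in [1].

**Definition 1** *For a positive diagonal matrix $\mathbf S=\mathrm{diag}(\mathbf S_j)$, let $\mathcal L_{\mathbf S}=\mathbf S^{-1/2}\mathcal L\mathbf S^{-1/2}$ and $s=\sum_j\mathbf S_j^{-1}$. With $\bar f_{j,k}=\delta_{k,y_j}$, let $\mathbf{cut}(\mathcal L_{\mathbf S},y)=\sum_k\bar f_{\cdot,k}^T\mathcal L_{\mathbf S}\bar f_{\cdot,k}$.*

Put $C_p(a,b,c)=(b/(ac))^{p/(p+1)}(p^{1/(p+1)}+p^{-p/(p+1)})$. We allow $p=\infty$, with $p/(p+1)=1$, $C_\infty=b/(ac)$ and $\mathbf{tr}_\infty(\mathbf K)=\max_j\mathbf K_{j,j}$.

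**Theorem 2** *Assume (i)–(iv) and $\phi_0(0,0)=\phi_0(1,1)=0$. Let $\mathbf K=(\alpha\mathbf S^{-1}+\mathcal L_{\mathbf S})^{-1}$ with $\alpha>0$. For each $p\in(0,\infty]$ there is a sample-independent $\lambda$ such that, for all $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Err}(Z_n)\le(1+\epsilon)\,C_p(a,b,c)\Big(\frac{(\alpha s+\mathbf{cut}(\mathcal L_{\mathbf S},y))\,\mathbf{tr}_p(\mathbf K)}{n}\Big)^{p/(p+1)}+K_*R_r(\epsilon,\delta).$$

*Proof.* Comparison with $\bar f$ in (1) shows that the average training loss is at most $\lambda(\alpha s+\mathbf{cut}(\mathcal L_{\mathbf S},y))$ for every sample. Insert this in (2) and minimize over $\lambda$. For $p=\infty$, take $\lambda=b\,\mathbf{tr}_\infty(\mathbf K)/(cn)$ and omit the trace term. $\square$

Apart from the factor $1+\epsilon$, the first term is the bound on the expectation in Theorem 2 of [1]. It can be estimated from the geometry of the graph as it is there.

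**Definition 2** *A pure subgraph of $G$ is given by a partition of the nodes into sets $V_1,\dots,V_q$, each of which carries a single label and induces a connected graph $G_\ell$. We write $m_\ell=|V_\ell|$, and $\lambda_2(G_\ell)$ for the second smallest Laplacian eigenvalue of $G_\ell$, taken to be $\infty$ if $m_\ell=1$.*

**Theorem 3** *Let the loss and the form of the kernel be as in Theorem 2. Fix a pure subgraph, $p\in[1,\infty]$ and $\epsilon,\delta\in(0,1)$. Let*
$$U_p=\Big(\frac1m\sum_\ell\sum_{j\in V_\ell}\frac{\mathbf S_j^p}{m_\ell^p}\Big)^{1/p},\qquad U_p'=\Big(\frac1m\sum_\ell\sum_{j\in V_\ell}\frac{\mathbf S_j^p}{\lambda_2(G_\ell)^p}\Big)^{1/p},$$
*read as maxima when $p=\infty$. There are sample-independent $\lambda$ and $\alpha$ such that, with probability at least $1-\delta$,*
$$\mathrm{Err}(Z_n)\le(1+\epsilon)\frac{C_p(a,b,c)}{n^{p/(p+1)}}\Big(\sqrt{sU_p}+\sqrt{\mathbf{cut}(\mathcal L_{\mathbf S},y)\,U_p'}\Big)^{2p/(p+1)}+K_*R_r(\epsilon,\delta).$$

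*Proof.* We have $\mathbf K=\mathbf S^{1/2}(\alpha\mathbf I+\mathcal L)^{-1}\mathbf S^{1/2}$. Deleting the edges between different $V_\ell$ decreases $\mathcal L$ in the semidefinite order. Hence
$$\mathbf K_{j,j}\le\mathbf S_j\Big(\frac1{\alpha m_\ell}+\frac1{\lambda_2(G_\ell)}\Big)\qquad(j\in V_\ell).$$
Minkowski's inequality gives $\mathbf{tr}_p(\mathbf K)\le U_p/\alpha+U_p'$. The infimum over $\alpha$ of $(\alpha s+\mathbf{cut})(U_p/\alpha+U_p')$ is $(\sqrt{sU_p}+\sqrt{\mathbf{cut}\cdot U_p'})^2$, which is positive. Choose $\alpha$ attaining it within a factor $1+\epsilon/3$, and apply Theorem 2 with $\epsilon/3$. $\square$

### 3.1 Zero-cut graphs and the choice of scaling factors

Suppose that $G$ has $q$ connected components, each with a single label. Consider the $\mathbf K$-scaling of [1], given by $\mathbf S_j^{-1}=[(\alpha\mathbf I+\mathcal L)^{-1}]_{j,j}$. It uses no labels and makes $\mathbf K_{j,j}=1$. As $\alpha\to0$, we have $\mathbf S_j^{-1/2}=(\alpha m_\ell)^{-1/2}+O(\sqrt\alpha)$ on the $\ell$-th component. Thus $\alpha s\to q$ and $\mathbf{cut}(\mathcal L_{\mathbf S},y)\to0$. For least squares, $\lambda=1/n$, $n\le m/2$ and sufficiently small $\alpha$, Theorem 2 gives
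$$\mathrm{Err}(Z_n)\le(1+\epsilon)\frac{16q}{n}+\frac{C}{\epsilon^3n}\ln\frac2{\epsilon\delta}$$
with probability at least $1-\delta$, where $C$ is an absolute constant.

The order $\ln(1/\delta)/n$ cannot be improved. Take two disjoint cliques with different labels. Let the smaller have $t\le m/4$ nodes and a label that the tie rule does not select. It receives no label with probability at least $(1-2t/m)^n\ge e^{-4tn/m}=:\delta$. In that event $\hat f$ vanishes on it, and $\mathrm{Err}(Z_n)\ge t/m=\ln(1/\delta)/(4n)$.

The right side of (2) is computable from the labeled sample. One may therefore choose among $P$ fixed candidates $(\mathbf S,\alpha,\lambda)$ by minimizing it. By a union bound, the chosen candidate obeys the smallest of the $P$ bounds, with $\delta$ replaced by $\delta/P$.

## 4 The SVM Loss

The other loss for which [1] gives constants is $\phi_0(x,y)=\max(0,1-(2x-1)(2y-1))$, with $a=c=1/2$ and $b=2$. It violates (iv). We show that it also violates the conclusion of Theorem 1, so that (i)–(iii) alone are insufficient.

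**Theorem 4** *For this loss and $K=3$, there are a constant $C$ and instances with arbitrarily large $n$ and $m\ge2n$ such that the following hold. Some $f$ with zero loss at every node has $\mathcal B_p(f)\le C/n$ for some $p$, and yet*
$$\Pr\Big(\mathrm{Err}(Z_n)\ge\frac{\ln n}{n}\Big)\ge(\ln n)^{-C}.$$

At $\delta=\frac12(\ln n)^{-C}$, a bound of the form (3) with any fixed constants would give $O(\ln\ln n/n)$.

*Proof.* Let $L$ be even, let $o_1,o_2,o_3,e_1,\dots,e_L$ be orthonormal, and put $\bar e=\frac1L\sum_ie_i$. The nodes form $L+1$ groups of equal size. Group 0 has class 1 and feature vector $u_0=o_1/10$. Group $i\ge1$ has feature vector
$$u_i=(-1)^io_3+e_i-\bar e+(o_1-o_2)/L,$$
and has class 2 if $i$ is even and class 3 if $i$ is odd. Then $\|u_i\|^2\le2$ and $\sum_{i\ge1}u_i=o_1-o_2$. The weight vectors $10(o_1+o_2)$, $o_3$ and $-o_3$ for the three classes define an $f$ with zero loss. Their squared norms sum to 202.

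Take $\lambda=10/n$, so that each class minimizes its total training loss plus $10\|\theta\|^2$. Let $t=75000$. For $i\ge1$, let $\mathcal E_i$ be the event that group $i$ has no labeled node and every other group has at least $t$.

On $\mathcal E_i$, the vector $10o_1+5o_2+5e_i$ has zero training loss for class 1 and objective value 1500. The minimizer $\theta$ for class 1 therefore satisfies $\|\theta\|^2\le150$ and
$$\max(0,1-\langle u_0,\theta\rangle)+\sum_{l\ne0,i}\max(0,\langle u_l,\theta\rangle)\le\frac{1500}{2t}=0.01 .$$
It follows that $\langle o_1,\theta\rangle\ge9.9$, and so $\langle o_2,\theta\rangle\le\sqrt{150-9.9^2}<7.3$. Hence
$$\langle u_i,\theta\rangle=\langle o_1-o_2,\theta\rangle-\sum_{l\ne0,i}\langle u_l,\theta\rangle>2.5 .$$
The minimizers for classes 2 and 3 have norm at most 1, so their scores are at most $\sqrt2$. All of group $i$ is misclassified, and $\mathrm{Err}(Z_n)\ge1/(L+1)$.

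To obtain a full-rank kernel, give every node an additional coordinate of its own, of size $\zeta>0$. The minimizers are continuous in $\zeta$ and there are finitely many samples, so the strict comparison of scores persists for small $\zeta$. The same weight vectors still represent $f$, so $f^T\mathbf Q_{\mathbf K}f\le202$. Also $b\mathbf K_{j,j}/(c\lambda n)\le0.9$ for all $j$. Thus $\mathcal B_p(f)\le4041/n$ for large $p$.

It remains to estimate the probability. Let $\mu$ be a large integer, let $L$ be an even integer nearest to $e^\mu\mu^{-t}$, and let $n=\mu(L+1)$. As the group size tends to infinity, the group counts converge to a uniform multinomial law. Under this law, group $i$ has count zero with probability $(1+o(1))e^{-\mu}$ as $\mu\to\infty$. Given this, each other count is binomial with parameters $n$ and $1/L$, and is below $t$ with probability $O(\mu^{t-1}e^{-\mu})$. The conditional probability that one of them is below $t$ is therefore $O(1/\mu)$.

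The disjoint events $\mathcal E_i$ consequently have total probability at least $\mu^{-t}/2$, once $\mu$ and then the group size are large enough. Since $1/(L+1)=\mu/n$ and $\ln n\le\mu\le2\ln n$ for large $\mu$, the theorem follows. $\square$

For the cut bound with the unnormalized Laplacian, the graph structure can take the place of (iv).

**Theorem 5** *Assume (i)–(iii), $\phi_0(0,0)=\phi_0(1,1)=0$ and $\mathbf S=\mathbf I$. Let $d=\max(x_0,1-x_1)$, which lies in $(0,1)$. Then the conclusion of Theorem 2 holds with $r=1$, $K_*=K$, and $C_p(a/(4d),b,c)$ in place of $C_p(a,b,c)$. For the SVM loss above, $d=1/4$, so the constant is unchanged.*

*Proof.* Convexity gives $b_0\ge a/x_0$ and $b_1\ge a/(1-x_1)$, so both are at least $a/d$. We bound the sum of the slopes by a discrete version of the $L^1$ estimate of Brezis and Strauss [2].

Fix $k$, and put $Q=\alpha\mathbf I+\mathcal L$, $e=\bar f_{\cdot,k}-\hat f_{\cdot,k}$ and $F=2\lambda nQ\hat f_{\cdot,k}$. By optimality, $F_j=-\nabla\phi_0(\hat f_{j,k},\delta_{k,y_j})$ on $Z_n$, and $F_j=0$ elsewhere. The loss is minimized at its target, so $F_je_j\ge0$.

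Let $\omega_j=\mathrm{sign}(e_j)$ if $e_j\ne0$, and $\omega_j=\mathrm{sign}(F_j)$ otherwise. Then $\omega^TF=\|F\|_1$, and
$$\omega^TQe=\alpha\|e\|_1+\tfrac12\sum_{j,j'}w_{j,j'}(\omega_j-\omega_{j'})(e_j-e_{j'})\ge0 .$$
Therefore $\|F\|_1\le2\lambda n\,\omega^TQ\bar f_{\cdot,k}\le2\lambda n\|Q\bar f_{\cdot,k}\|_1$. Since $\bar f_{\cdot,k}$ is an indicator vector,
$$\|Q\bar f_{\cdot,k}\|_1=\alpha\|\bar f_{\cdot,k}\|^2+2\bar f_{\cdot,k}^T\mathcal L\bar f_{\cdot,k}\le2\bar f_{\cdot,k}^TQ\bar f_{\cdot,k}.$$
Summing over $k$, we obtain
$$\frac1n\sum_{j\in Z_n}\sum_kg_{j,k}\le\frac{4d}{a}\,\lambda\,\big(\alpha m+\mathbf{cut}(\mathcal L,y)\big).$$
Insert this in Lemma 3 with $r=1$, and optimize $\lambda$ as in Theorem 2. $\square$

## 5 Conclusion

For losses satisfying the growth condition (iv), the oracle inequality of [1] and its cut and pure-component bounds hold with high probability. The price is a factor $1+\epsilon$ and an additive confidence term, with no logarithm of the sample size or the graph size. Without a further condition the oracle inequality can fail at high confidence, while the cut bound for the unnormalized Laplacian survives within a constant factor. We have not determined the best dependence on $\epsilon$, or whether the factor $K$ in the confidence term is needed for losses other than least squares.
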